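\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Sharp deviation bounds at every threshold for weighted Rademacher sums with small weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a=(a_1,\dots,a_n)$ satisfy $\sum a_i^2\le1$ and $\max|a_i|\le\delta$, and let $\eps$ be a uniformly distributed sign vector. We ask how small $\P\{|a\cdot\eps|\le\xi\}$ can be. Hendriks and Van Zuijlen found the sharp bounds for equal weights and $\xi\le1$. We determine the exact minimum for arbitrary weights, in arbitrary dimension and for every $\xi>0$, provided that $\delta\le\delta_0$. Here $\delta_0>0$ is an absolute constant, which does not depend on $\xi$ and which we do not compute. The minimum is a binomial probability and is attained by equal weights. For $\xi\le 1$ it is the bound of Hendriks and Van Zuijlen with index $\lfloor\xi/\delta\rfloor$. In particular Edelman's conjecture on the extremality of equal weights, which is false in general, holds at all thresholds when no weight exceeds $\delta_0$.
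\end{abstract}

\section{Introduction and result}
Let $\eps_1,\eps_2,\dots$ be independent random signs with $\P\{\eps_i=\pm1\}=1/2$. For a real vector $a$ of any finite length write $a\cdot\eps=\sum a_i\eps_i$, $\|a\|=(\sum a_i^2)^{1/2}$ and $\|a\|_\infty=\max|a_i|$. Tomaszewski's conjecture, proved by Keller and Klein \cite{KK}, says that
$$\P\{|a\cdot\eps|\le1\}\ge1/2\qquad\text{for }\|a\|\le1 .$$
In the uniform case, settled earlier by Van Zuijlen \cite{Z}, much more is known. Put $S_n=\eps_1+\dots+\eps_n$ and $S_{-1}=S_0=0$. For $\xi>0$ and $j\ge1$ let $m_j=m_j(\xi)$ be the largest integer that is smaller than $j^2/\xi^2$ and has the parity of $j$, and set
$$Q_k^-:=\P\{|S_{m_{k+1}}|\le k\}.$$
Hendriks and Van Zuijlen \cite[Theorem 1]{HZ}, whose $n_j$ is our $m_j+1$, proved for $0<\xi\le1$ that $Q_k^-$ is the minimum of $\P\{|S_n|\le\xi\sqrt n\}$ over $m_k<n\le m_{k+1}$, and that $Q_k^-$ is strictly increasing in $k$. Thus the lower bound improves step by step as the common weight $n^{-1/2}$ decreases. They also gave examples with $\xi>1$ in which the monotonicity fails.

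For unequal weights, a conjecture attributed to Edelman (see \cite{P12}) asserted that at each threshold the supremum of the tail of $a\cdot\eps$ over unit vectors equals the supremum over uniform unit vectors. It was disproved by Zhubr and by Pinelis, see \cite{P15}. Bentkus and Dzindzalieta \cite{BD} and Pinelis \cite{P12} obtained optimal constants in comparisons with the normal tail. Dzindzalieta, Ju\v skevi\v cius and \v Sileikis \cite{DJS} found the exact bound when $\|a\|_\infty$ and the number of summands, rather than the variance, are restricted. For unit vectors with $\|a\|_\infty\le\delta$ the Berry--Esseen inequality locates the minimum of $\P\{|a\cdot\eps|\le\xi\}$ up to an error of order $\delta$.

In this paper we find that minimum exactly, for small $\delta$ and all $\xi$, over the class
$$\mathcal A(\delta):=\{a:\ \|a\|\le1,\ \|a\|_\infty\le\delta\}.$$
For $\xi<\delta\le1$ the vector $a=(\delta)$ shows that the minimum is $0$, so we assume $\xi\ge\delta$.

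\begin{thm}\label{main}
There is an absolute constant $\delta_0\in(0,1)$ such that for all $0<\delta\le\delta_0$ and all $\xi\ge\delta$, with $k=\lfloor\xi/\delta\rfloor$, the following holds.
\begin{itemize}
\item[a.] $\displaystyle\min_{a\in\mathcal A(\delta)}\P\{|a\cdot\eps|\le\xi\}=\min_{\ell\ge k}Q_\ell^-$, and a vector with equal coordinates attains this value.
\item[b.] If $a$ is a minimizer with nonnegative coordinates, then there are $j>k$ and a set $I$ of $m_j$ indices such that $\{a\cdot\eps>\xi\}=\{\sum_{i\in I}\eps_i\ge j\}$.
\item[c.] If $\xi\le1$, the minimum equals $Q_k^-$.
\end{itemize}
Moreover, for each fixed $\xi>0$ the sequence $(Q_k^-)$ has these properties.
\begin{itemize}
\item[d.] There is $k_0(\xi)$ such that $Q_\ell^->Q_k^-$ whenever $k\ge k_0(\xi)$ and $\ell>k+\xi^2$.
\item[e.] If $\xi^2$ is irrational and $d$ is an integer with $1\le d<\xi^2$, then the set of $k$ with $Q_{k+d}^-<Q_k^-$ has density $\frac12(1-d/\xi^2)^2$.
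\end{itemize}
\end{thm}

\noindent
By d, for $k\ge k_0(\xi)$ the minimum in a involves only $\lfloor\xi^2\rfloor+1$ binomial probabilities. By e, the range $\xi\le1$ in c cannot be replaced by any larger interval. For unit vectors the theorem gives the following.

\begin{cor}\label{cor}
Let $\|a\|=1$.
\begin{itemize}
\item[i)] If $0<\xi\le1$, $k\ge\xi/\delta_0$ is an integer and $\|a\|_\infty\le\xi/k$, then
$$\P\{|a\cdot\eps|\le\xi\}\ge Q_k^-,$$
with equality for the uniform unit vector of length $m_{k+1}$.
\item[ii)] If $\|a\|_\infty\le\delta_0$, then $\P\{a\cdot\eps\ge x\}\le\sup_{n\ge1}\P\{S_n\ge x\sqrt n\}$ for all $x>0$.
\end{itemize}
\end{cor}

\noindent
Part ii) is Edelman's inequality, so by \cite{P15} some restriction on $\delta$ is necessary in Theorem \ref{main}a. Our proof is by contradiction and gives no numerical value for $\delta_0$. The theorem therefore does not contain the result of \cite{KK}, which we do not use. From \cite{HZ} we use only the monotonicity of $Q_k^-$, for part c.

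We first show that an extremal vector is close to a multiple of an integer vector. Then we show that a small perturbation of such a vector cannot increase the tail by any amount. A scheme of the same kind, with an exact comparison near a lattice extremizer, is used by He and Cheng \cite{HC} for the Berry--Esseen constant at large sample sizes. The Fourier expansions go back to Cram\'er and Esseen \cite{E}, and the use of the distance to the integer lattice comes from Littlewood--Offord theory \cite{H,RV}. The exact comparison, Theorem \ref{switch}, rests on an exchangeable pair with negative correlation.

\section{Preliminaries}
Let $\varphi$ and $\bPhi$ be the standard normal density and tail function. It is convenient to work with
$$\tau_j=\tau_j(\xi):=\P\{S_{m_j}\ge j\},\qquad\text{so that}\quad Q_k^-=1-2\tau_{k+1}.$$
Congruences are modulo $2$ unless stated otherwise. For $j\ge1$, $m\ge0$ and $m\equiv j$,
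\begin{equation}\label{mono}
\P\{S_{m+2}\ge j\}-\P\{S_m\ge j\}=\tfrac14\bigl(\P\{S_m=j-2\}-\P\{S_m=j\}\bigr)\ge0,
\end{equation}
and the inequality is strict if $m\ge j\ge2$.

For a vector $v$ of length $n$ put $\rho(v)=\sum v_i^4$ and $D_v(t)=\dist(tv,\pi\Z^n)$, the distance being Euclidean. The function $D_v$ is even and subadditive. Call a probability measure $\P'$ \emph{mild} if under it the signs are independent with means in $[-\frac12,\frac12]$. A sign with mean $\mu$ has a characteristic function of squared modulus $1-(1-\mu^2)\sin^2x$. Hence for mild $\P'$
\begin{equation}\label{cf}
|\E'e^{\ii v\cdot\eps}|\le\exp\bigl(-\dist(v,\pi\Z^n)^2/7\bigr).
\end{equation}
The same holds, with another constant in place of $7$, if the absolute means are bounded by any fixed number less than $1$.

\begin{lem}\label{dist}
Let $v\ne0$ and $\ell_v=\|v\|/\sqrt{\rho(v)}$. Then $D_v(t)\ge\|v\||t|/2$ for $|t|\le\ell_v$. For $c>0$ and every closed interval $J$ of length at most $\ell_v$,
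$$\int_Je^{-cD_v(t)^2}dt\le\frac{\sqrt{32\pi/c}}{\|v\|}\exp\Bigl(-\frac c2\min_JD_v^2\Bigr).$$
\end{lem}
\begin{proof}
For $|t|\le\ell_v$ the indices with $|tv_i|>\pi/2$ contribute at most $4t^2\rho(v)/\pi^2\le\frac34\|v\|^2$ to $\|v\|^2$. Every other index contributes $t^2v_i^2$ to $D_v(t)^2$. This proves the first claim. If $t_0$ minimizes $D_v$ on $J$, then $2D_v(t)\ge D_v(t-t_0)\ge\|v\||t-t_0|/2$ on $J$. Thus $D_v(t)^2\ge\frac12D_v(t_0)^2+\frac1{32}\|v\|^2(t-t_0)^2$, and we integrate.
\end{proof}

In the rest of this section all objects, including the lengths of the vectors, depend on a suppressed index $\nu\to\infty$. Limits and the symbols $O,o,\sim,\asymp$ refer to $\nu$, and inequalities are asserted for large $\nu$. We are given positive numbers $\xi$ and $H$ with
\begin{equation}\label{scale}
H\to0,\qquad H\xi^3=O(1).
\end{equation}
So $\xi$ may tend to $0$ or to $\infty$. A unit vector $a$ is \emph{flat} if $\rho(a)=O(H^2)$; then $\|a\|_\infty=O(H^{1/2})$. A vector $\kappa$ of nonnegative integers, with $m=\|\kappa\|^2$, is \emph{regular} if
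$$m\asymp H^{-2},\qquad\rho(\kappa)=O(m),\qquad\min_{\alpha\le t\le\pi/2}D_\kappa(t)\to\infty\quad\text{for each fixed }\alpha\in(0,\pi/2).$$
In that case $\kappa/\sqrt m$ is flat, and we write $Z=\kappa\cdot\eps$. Note that $Z\equiv m$. A vector of zeros and ones with $m\asymp H^{-2}$ is regular.

\begin{lem}\label{expand}
\begin{itemize}
\item[i)] Let $a$ be flat and suppose that $\min\{D_a(t):\alpha\le tH\le A\}\to\infty$ for all fixed $0<\alpha<A$. Then $\P\{a\cdot\eps>\xi\}\le\bPhi(\xi)+o(H\varphi(\xi))$.
\item[ii)] Let $\kappa$ be regular, $j\equiv m$ and $j=\xi\sqrt m+O(1)$. Then
$$\P\{Z\ge j\}=\bPhi(\xi)+\varphi(\xi)\Bigl(\xi-\frac{j-1}{\sqrt m}-\frac{\rho(\kappa)\xi^3}{12m^2}+o(H)\Bigr).$$
\item[iii)] If in ii) also $\xi\to\infty$, $\rho(\kappa)/m\to1$ and $\|\kappa\|_\infty\ge2$, then $\P\{Z\ge j\}<\P\{S_m\ge j\}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $a$ be flat and $x=\xi+O(H)$. Put $L(w)=\prod\cosh(a_iw)$, where $w=\theta+\ii t$ and $\theta=\max(1,\xi)$. Put $T=H^{-1/3}$, so that $\theta=O(T)$. The measure with density proportional to $e^{\theta a\cdot\eps}$ is mild, and $L(\theta)\le e^{\theta^2/2}$. So by (\ref{cf}), for all $t$,
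\begin{equation}\label{modulus}
|e^{w^2/2-xw}|=O(\varphi(\xi))e^{-t^2/2},\qquad|L(w)e^{-xw}|=O(\varphi(\xi))e^{-D_a(t)^2/7}.
\end{equation}
For $|t|\le T$ we have $\|a\|_\infty^2|w|^2=O(H^{1/3})$ and $\rho(a)|w|^4=O(H^{2/3})$. The Taylor series of $\log\cosh$ gives there
$$L(w)=e^{w^2/2}\Bigl(1-\frac{\rho(a)w^4}{12}\bigl(1+O(H^{1/3})\bigr)\Bigr).$$
The integral $\frac1{2\pi}\int_{-\infty}^\infty e^{w^2/2-xw}w^q\,dt$ equals $\bPhi(x)$, $x\varphi(x)$ and $(x^3-3x)\varphi(x)$ for $q=-1,1$ and $3$ respectively. Also $\rho(a)\theta^3=O(H)$ and $H\theta\to0$, so that $\varphi\sim\varphi(\xi)$ between $x$ and $\xi$. Consequently, if $K(w)=1+O(H^2|w|^2)$ for $|t|\le T$, then
\begin{equation}\label{central}
\frac1{2\pi}\int_{-T}^TL(w)K(w)e^{-xw}\frac{dt}w=\bPhi(\xi)+\varphi(\xi)\Bigl(\xi-x-\frac{\rho(a)\xi^3}{12}+o(H)\Bigr).
\end{equation}
Fix $\alpha>0$ with $\alpha/H\le\ell_a$, and suppose $K=O(1)$. By (\ref{modulus}) and Lemma \ref{dist}, the same integrand contributes $O(\varphi(\xi)e^{-T^2/28})$ on $T\le|t|\le\alpha/H$. For fixed $A$ it contributes $o(H\varphi(\xi))$ on any subinterval of $\alpha/H\le|t|\le A/H$ on which $\min D_a\to\infty$, because $1/|w|=O(H)$ there.

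i) Fix $\beta>0$ and an integer $A>\alpha$. Let $y=\beta H$, $x=\xi-y$, and let $W$ be uniform on $[-y,y]$ and independent of $\eps$. Its Laplace transform $K(w)=\sinh(yw)/(yw)$ is $O(\min(1,1/(y|t|)))$. By Laplace inversion,
$$\P\{a\cdot\eps>\xi\}\le\P\{a\cdot\eps+W>x\}=\frac1{2\pi}\int_{-\infty}^\infty L(w)K(w)e^{-xw}\frac{dt}w .$$
The range $|t|\le A/H$ has been treated above. For an integer $l\ge A$, Lemma \ref{dist} shows that $l\le|t|H\le l+1$ contributes $O(H\varphi(\xi)/(\beta l^2))$. Hence
$$\limsup\frac{\P\{a\cdot\eps>\xi\}-\bPhi(\xi)}{H\varphi(\xi)}\le\beta+\frac C{\beta A},$$
with $C$ independent of $\beta$ and $A$. Let $A\to\infty$ and then $\beta\to0$.

ii) Take $y=m^{-1/2}$, $a=y\kappa$, $x=y(j-1)$ and $K(w)=yw/\sinh(yw)$. Summing the inversion formula for $\P\{Z=z\}$ over $z=j,j+2,\dots$ gives
\begin{equation}\label{inv}
\P\{Z\ge j\}=\frac1{2\pi}\int_{|t|\le\pi\sqrt m/2}L(w)K(w)e^{-xw}\frac{dt}w .
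\end{equation}
On this range $|K|\le\pi/2$, and $D_a(t)=D_\kappa(yt)\to\infty$ uniformly for $|t|\ge\alpha/H$. So (\ref{central}) gives the claim.

iii) Put $R=\rho(\kappa)-m$. Then $12\le R=o(m)$, $\sum_{\kappa_i\ge2}\kappa_i^4\le4R/3$, and at least $m/2$ coordinates of $\kappa$ equal $1$. We subtract from (\ref{inv}) the same formula for $S_m$, in which $L$ is replaced by $L_0(w)=\cosh^m(yw)$. Uniformly for $|t|\le T$,
$$\log\frac{L(w)}{L_0(w)}=\sum_{\kappa_i\ge2}\bigl(\log\cosh(\kappa_iyw)-\kappa_i^2\log\cosh(yw)\bigr)=-\frac{Rw^4}{12m^2}(1+o(1))=o(1),$$
and $L_0(w)K(w)=e^{w^2/2}(1+o(1))$. Since $\xi\to\infty$, this range contributes
$$-\frac R{12m^2}\,\xi^3\varphi(\xi)(1+o(1))$$
to $\P\{Z\ge j\}-\P\{S_m\ge j\}$. On the remaining range the coordinates equal to $1$ give $D_a(t)^2\ge t^2/2$ for both vectors. Its contribution is therefore $O(\varphi(\xi)e^{-T^2/14})=o(\varphi(\xi)/m^2)$.
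\end{proof}

Next we study a second linear form on the level sets of $Z$. The measures in the following lemma form an arbitrary sequence, so its conclusions are uniform over any family that satisfies the hypotheses uniformly.

\begin{lem}\label{local}
Let $\kappa$ be regular, $\P'$ mild with means $\mu_i$, and $\sigma^2\in[3m/4,m]$ the variance of $Z$ under $\P'$. Let $\|g\|=1$ and $Y=\sum g_i(\eps_i-\mu_i)$.
\begin{itemize}
\item[i)] $\P'\{Z=z,\ |Y|\ge s\}\le CHe^{-s}$ for all $z$ and $s\ge0$, with $C$ independent of $\P',g,z,s,\nu$.
\item[ii)] If $z\equiv m$ and $z=\E'Z+O(1)$, then $\P'\{Z=z\}\sim2/(\sigma\sqrt{2\pi})$.
\item[iii)] If in ii) the covariance of $Y$ and $Z$ is $o(\sqrt m)$, then $\E'[e^{\ii sY}\mid Z=z]-\E'e^{\ii sY}\to0$ for every fixed real $s$.
\end{itemize}
\end{lem}
\begin{proof}
As $\ell_\kappa$ is bounded away from $0$, Lemma \ref{dist} and regularity give, for fixed $c>0$ and $A\ge0$,
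\begin{equation}\label{minor}
\sqrt m\int_{A/\sqrt m\le|t|\le\pi/2}e^{-cD_\kappa(t)^2}dt\le\int_{|y|\ge A}e^{-cy^2/4}dy+o(1).
\end{equation}
For $z\equiv m$ we have
\begin{equation}\label{joint}
\E'[e^{\ii sY};Z=z]=\frac1\pi\int_{-\pi/2}^{\pi/2}\E'e^{\ii sY+\ii t(Z-z)}dt .
\end{equation}
Take $s=0$ and $A=0$. With (\ref{cf}) we see that all atoms of $Z$ are $O(H)$ under any product measure whose means stay away from $\pm1$. This applies to the two measures with $\P'$-densities proportional to $e^{\pm Y}$, because $|g_i|\le1$. Hoeffding's lemma gives $\E'e^{\pm Y}\le e^{1/2}$. Hence $\E'[e^{\pm Y};Z=z]=O(H)$, and i) follows.

For ii) and iii), note that $\dist(sg+t\kappa,\pi\Z^n)^2\ge\frac12D_\kappa(t)^2-s^2$. By (\ref{cf}), (\ref{minor}) and (\ref{joint}) it is then enough to show, for fixed $s$ and $y$, that
\begin{equation}\label{factor}
\E'e^{\ii sY+\ii y(Z-\E'Z)/\sigma}-e^{-y^2/2}\,\E'e^{\ii sY}\to0 .
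\end{equation}
For $s=0$, which is all that ii) needs, this is the central limit theorem, since $\|\kappa\|_\infty=O(m^{1/4})$. In general let $F=\{i:|g_i|>m^{-1/8}\}$. Then $|F|\le m^{1/4}$ and $\sum_{i\in F}\kappa_i^2\le(|F|\rho(\kappa))^{1/2}=o(m)$. So the terms with $i\in F$ may be dropped from $(Z-\E'Z)/\sigma$, and the part of $Y$ indexed by $F$ then factors out of both expectations. The two remaining sums have uniformly small summands, bounded variances and covariance $o(1)$. The bivariate central limit theorem gives (\ref{factor}).
\end{proof}

Now let $\kappa$ be regular, $j\equiv m$ and $j=\xi\sqrt m+O(1)$. Put
$$\vartheta=\xi/\sqrt m\to0,\qquad p=2\varphi(\xi)/\sqrt m ,$$
and let $\tP$ have density proportional to $e^{\vartheta Z}$. Its means $\mu_i=\tanh(\vartheta\kappa_i)$ are $O(\xi H^{1/2})$, so they tend to $0$ uniformly. From $|\mu_i-\vartheta\kappa_i|\le(\vartheta\kappa_i)^3$, H\"older's inequality and (\ref{scale}) we obtain, for unit vectors $g\perp\kappa$,
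\begin{equation}\label{means}
\tE Z=\vartheta m+O(\vartheta^3m)=j+O(1),\qquad|\tE\,g\cdot\eps|\le\vartheta^3\rho(\kappa)^{3/4}=O(H^{1/2}).
\end{equation}
For every event $F\subset\{Z=z\}$,
\begin{equation}\label{untilt}
\P(F)=\Lambda e^{\vartheta(j-z)}\tP(F),\qquad\text{where}\quad\Lambda=e^{-\vartheta j}\E e^{\vartheta Z}\sim e^{-\xi^2/2}.
\end{equation}

\begin{cor}\label{levels}
In this setting let $l$ be a fixed integer and $\|g\|=1$.
\begin{itemize}
\item[i)] $\P\{Z=j+2l\}\sim p$.
\item[ii)] If $g\perp\kappa$, then $\P\{Z=z,\ |g\cdot\eps|\ge s\}\le Cp\,e^{\vartheta(j-z)-s}$ for all $z$ and $s\ge0$.
\item[iii)] Let $g\perp\kappa$, or let $g$ be a coordinate vector. If $g\cdot\eps$ converges in law under $\P$, then it has the same limit law under $\P(\,\cdot\mid Z=j+2l)$.
\end{itemize}
\end{cor}
\begin{proof}
Apply Lemma \ref{local} to $\tP$. With (\ref{means}) and (\ref{untilt}) this gives i) and ii). In iii) we have $\tE\,g\cdot\eps\to0$, and the covariance is $\sum g_i\kappa_i(1-\mu_i^2)=o(\sqrt m)$. Given $Z$, the measures $\P$ and $\tP$ agree. Finally, couple each tilted sign with a fair sign so that they differ with probability $\mu_i/2$. Then $Y$ and the fair sum $g\cdot\eps$ have mean square distance at most $2\max\mu_i\to0$, so they have the same limit law.
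\end{proof}

The next theorem has no error term. This matters because the events $U$ and $V$ in it can be exponentially unlikely, so that no asymptotic expansion detects them.

\begin{thm}\label{switch}
Let $\kappa$ be regular, $j\equiv m$ and $j=\xi\sqrt m+O(1)$. Let $b\perp\kappa$, $\|b\|\to0$ and $0<u\to0$. Put $B=b\cdot\eps$ and
\begin{equation}\label{UV}
U=\{Z<j,\ Z+B>j-u\},\qquad V=\{Z\ge j,\ Z+B\le j-u\}.
\end{equation}
Then $\P(U)\le\frac12\P(V)$ for large $\nu$. Hence $\P\{Z+B>j-u\}\le\P\{Z\ge j\}$, with equality only if these two events coincide.
\end{thm}
\begin{proof}
If $b=0$, then $U$ and $V$ are empty. So let $\eta=\|b\|>0$ and $u\le1/8$. On $U$ we have $B>2-u>1$. Thus $U$ is the union of the events
$$U_s=U\cap\{s<B\le2s\},\qquad s=1,2,4,\dots,$$
and $0<j-Z\le3s$ on $U_s$. We compare each $U_s$ with
$$V_0=\{Z=j,\ -1\le B\le-1/8\}\subset V.$$
All estimates below are uniform in $s$.

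Put $q=1/(4s)$. Let $\eps$ have law $\tP$, and given $\eps$ let $\eps'$ have independent signs with means $\mu_i-q(\eps_i-\mu_i)$. This conditional law is mild. The pairs $(\eps_i,\eps_i')$ are independent, and each consists of two signs with the same mean. Therefore $(\eps,\eps')$ and $(\eps',\eps)$ have the same law.

Given $\eps\in U_s$, by (\ref{means}) the conditional mean of $\kappa\cdot\eps'$ is $j+O(1)$. That of $b\cdot\eps'$ is $-qB+o(1)$, which is within $o(1)$ of $[-\frac12,-\frac14]$. By Lemma \ref{local} i) and ii), the conditional probability of $\eps'\in V_0$ is at least
$$2cH-CHe^{-1/(10\eta)}\ge cH$$
for some constant $c>0$.

Given $\eps'\in V_0$, the conditional mean of $b\cdot\eps$ is at most $q+o(1)\le s/2$. On $U_s$ the variable $Z$ takes at most $3s$ values. So by Lemma \ref{local} i) the conditional probability of $\eps\in U_s$ is at most $3sCHe^{-s/(2\eta)}$.

These two estimates of the probability of $\{\eps\in U_s,\ \eps'\in V_0\}$ give
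$$c\,\tP(U_s)\le3Cs\,e^{-s/(2\eta)}\,\tP(V_0).$$
By (\ref{untilt}) it follows that
$$\P(U)\le\frac{3C}c\,\P(V_0)\sum_{s=1,2,4,\dots}s\,e^{3\vartheta s-s/(2\eta)},$$
and the sum tends to $0$. The last assertion holds because $\P\{Z+B>j-u\}-\P\{Z\ge j\}=\P(U)-\P(V)$, and only the empty event has probability $0$.
\end{proof}

\section{Back to the original problem}
For $\xi\ge\delta>0$ define
$$\tau^*=\tau^*(\xi,\delta):=\sup_{j>\xi/\delta}\tau_j(\xi).$$
By symmetry, the lower bound in Theorem \ref{main}a says that $\P\{a\cdot\eps>\xi\}\le\tau^*$. The central limit theorem gives $\tau_j\to\bPhi(\xi)$ as $j\to\infty$, so $\tau^*\ge\bPhi(\xi)$. If $H=\xi/j$ satisfies (\ref{scale}), then $m_j=H^{-2}+O(1)$, and Lemma \ref{expand} ii) gives
\begin{equation}\label{tau}
\tau_j=\bPhi(\xi)+H\varphi(\xi)\bigl(1-H\xi^3/12+o(1)\bigr).
\end{equation}
Let us say that $(a,\xi,\delta)$ is of \emph{binomial type} if there are an integer $j>\xi/\delta$ and a set $I$ with
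$$|I|\equiv j,\qquad|I|\le m_j(\xi),\qquad\{a\cdot\eps>\xi\}=\Bigl\{\sum_{i\in I}\eps_i\ge j\Bigr\}.$$

\begin{prop}\label{seq}
Consider a sequence of triples $(a,\xi,\delta)$ with $\delta\to0$, $\xi\ge\delta$, $\|a\|=1$, $0\le a_i\le\delta$ and $\P\{a\cdot\eps>\xi\}\ge\tau^*$. Then infinitely many of them are of binomial type.
\end{prop}
\begin{proof}
We pass to subsequences freely. Put $X=a\cdot\eps$ and
$$k=\lfloor\xi/\delta\rfloor,\qquad j_0=\max(k,\lfloor\xi^4/6\rfloor)+1,\qquad H=\xi/j_0 .$$
Then $\frac12\min(\delta,6/\xi^3)\le H<\min(\delta,6/\xi^3)$. So (\ref{scale}) holds, and we may assume that $H\xi^3/12\to\gamma\in[0,\frac12]$. We may also assume that one of two cases holds for all $\nu$.
\begin{itemize}
\item[I.] $j_0=k+1$, and $k$ is constant or tends to $\infty$. Here $\delta\le\xi/k=H(k+1)/k$.
\item[II.] $j_0>k+1$. Here $\xi^3>6/\delta\to\infty$ and $\gamma=\frac12$.
\end{itemize}
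Since $\tau^*\ge\tau_{j_0}$, formula (\ref{tau}) gives
\begin{equation}\label{bench}
\P\{X>\xi\}\ge\bPhi(\xi)+H\varphi(\xi)(1-\gamma+o(1)).
\end{equation}
We have $\rho(a)\le\delta^2$, and $\rho(a)=O(\xi^{-6})$ by Lemma \ref{app} ii) in the Appendix. Hence $a$ is flat.

\medskip\noindent\emph{Step 1: $a$ is close to a multiple of a regular vector.}
Let $\Omega$ be the set of $\omega\in(0,\infty)$ such that along some subsequence there are $t$ with $tH\to\omega$ and $D_a(t)=O(1)$. By (\ref{bench}) and Lemma \ref{expand} i), $\Omega$ is not empty. By Lemma \ref{dist} and flatness, $\inf\Omega>0$. Choose $\omega\in\Omega$ with $\omega<2\inf\Omega$, pass to its subsequence, and put $\lambda=\pi/\omega$.

Let $h_0=\pi/t\sim\lambda H$, and let $\kappa_i\ge0$ be an integer nearest to $a_i/h_0$. Then $\|a-h_0\kappa\|=D_a(t)/t=O(H)$, so $m=\|\kappa\|^2\sim h_0^{-2}$. By orthogonal projection write
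$$a=h(\kappa+b),\qquad b\perp\kappa,\qquad h=\frac1m\sum a_i\kappa_i .$$
Both $|h-h_0|\sqrt m$ and $h\|b\|$ are at most $\|a-h_0\kappa\|$. Thus $1/h-1/h_0=O(1)$. Using also $\sum\kappa_i\le m$, we get
\begin{equation}\label{hb}
h\sim\lambda H,\quad h\le\delta,\quad\|b\|=O(1),\quad\|b\|_\infty\le\tfrac12+o(1),\quad h^2(m+\|b\|^2)=1 .
\end{equation}
Minkowski's inequality gives $\rho(\kappa)^{1/4}\le\rho(a)^{1/4}/h+\|b\|$. So $\rho(\kappa)=O(m)$, and we may assume $\rho(\kappa)/m\to r\in[1,\infty)$.

Suppose that $D_\kappa(s)=O(1)$ along a subsequence, with $s\to s_0\in(0,\pi/2]$. Then $D_a(s/h)\le D_\kappa(s)+s\|b\|=O(1)$. So $\Omega$ contains $s_0/\lambda\le\omega/2<\inf\Omega$, which is impossible. Hence $\kappa$ is regular.

\medskip\noindent\emph{Step 2: in Case I, $\lambda\le1$.}
If $k\to\infty$ this follows from $h\le\delta\le H(k+1)/k$. Let $k$ be constant and suppose $\lambda>1$. Then $\xi=(k+1)H\to0$ and $\gamma=0$, so (\ref{bench}) becomes
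\begin{equation}\label{smallxi}
\P\{|X|\le\xi\}\le(k+o(1))\,2H\varphi(0).
\end{equation}
Now $a_i/h\le(k+1)/(k\lambda)+o(1)$ stays below a constant less than $2$. By (\ref{hb}), no $\kappa_i$ exceeds $2$ and only $O(1)$ of them equal $2$. Let $I=\{i:\kappa_i=1\}$ and $Z'=\sum_{i\in I}\eps_i$. Then $|I|=m-O(1)$ and $X=h(Z'+b'\cdot\eps)$ with $\|b'\|=O(1)$.

We may assume that $|I|$ has constant parity. Fix a large integer $A\equiv|I|$. For $|z|\le A$ with $z\equiv A$, Lemma \ref{local} gives
$$\P\{Z'=z\}\sim2h\varphi(0),\qquad\P\{|b'\cdot\eps|\ge s\mid Z'=z\}\le Ce^{-s/C},$$
with $C$ independent of $A$. We use a random chain, as in Lubell's proof of Sperner's theorem. Choose the signs outside $I$ at random. Start with all signs in $I$ equal to $-1$, and change them to $+1$ one at a time in uniformly random order. When $Z'=z$, the sign vector has law $\P(\,\cdot\mid Z'=z)$.

Since $\xi/h<k+1$, with probability at least $1-2Ce^{-(A-k-1)/C}$ we have $X<-\xi$ when $Z'=-A$ and $X>\xi$ when $Z'=A$. Along the chain $X$ increases by steps of at most $2\xi/k$, so on this event it lies in $[-\xi,\xi]$ at least $k$ times. Taking expectations,
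$$\sum_{|z|\le A,\ z\equiv A}\P\{|X|\le\xi\mid Z'=z\}\ge k\bigl(1-2Ce^{-(A-k-1)/C}\bigr).$$
As $A$ is arbitrary, $\P\{|X|\le\xi\}\ge(k\lambda-o(1))\,2H\varphi(0)$. This contradicts (\ref{smallxi}).

\medskip\noindent\emph{Step 3: the perturbation tends to zero.}
Define the integer $j\equiv m$ and $u\in(0,2]$ by $\xi/h=j-u$. By (\ref{hb}),
$$j=\xi\sqrt m+O(1),\qquad\xi-(j-1)/\sqrt m=(1-u)h+o(H).$$
Let $B=b\cdot\eps$ and let $U,V$ be as in (\ref{UV}). Then $\{X>\xi\}=\{Z+B>j-u\}$ has probability $\P\{Z\ge j\}+\P(U)-\P(V)$, where
\begin{align*}
\P(U)&=\sum_{l\ge1}\P\{Z=j-2l,\ B+u>2l\},\\
\P(V)&=\sum_{l\ge0}\P\{Z=j+2l,\ B+u\le-2l\}.
\end{align*}
By Corollary \ref{levels} ii) the terms of both series are $O(pe^{-cl})$ for some $c>0$. We may assume that $(\P(U)-\P(V))/p\to\Delta$, that $u\to u_\infty$, and that $\|b\|$ converges. We may further assume that either $b=0$ for all $\nu$, or $B/\|b\|$ converges in law to some $Y_\infty$. This limit is symmetric and has variance $1$, because the fourth moments are at most $3$. In both cases $(B+u)/2$ converges in law to a variable $G$ with mean $u_\infty/2$. Corollary \ref{levels} i), iii) and the portmanteau theorem give
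$$\Delta\le\sum_{l\ge1}\P\{G\ge l\}-\sum_{l\ge0}\P\{G<-l\}=\E\lfloor G\rfloor\le\E G=u_\infty/2 .$$
Combining this with (\ref{bench}) and Lemma \ref{expand} ii), we obtain
$$1-\gamma\le\lambda(1-u_\infty+2\Delta)-\gamma r\lambda^2\le\lambda-\gamma\lambda^2\le1-\gamma .$$
The last inequality holds by Step 2 in Case I, and because $\gamma=\frac12$ in Case II. In both cases it is strict unless $\lambda=1$. Therefore
\begin{equation}\label{tight}
\lambda=1,\qquad G\in\Z\ \text{ a.s.},\qquad\Delta=u_\infty/2,\qquad\text{and }r=1\text{ in Case II}.
\end{equation}
It follows that $|\E e^{\ii\pi B}|\to1$. By (\ref{cf}) the distance from $b$ to $\Z^n$ tends to $0$. Since $\|b\|_\infty\le\frac12+o(1)$, this means $\|b\|\to0$. Hence $G=u_\infty/2$, and $u_\infty$ is $0$ or $2$.

Suppose $u_\infty=2$. Then $\Delta=1$, so $b\ne0$. By Corollary \ref{levels} ii) the terms with $l\ge2$ contribute $o(p)$ to $\P(U)$. The term with $l=1$ is at most
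$$\P\{Z=j-2,\ B>0\}\le(\P\{Y_\infty\ge0\}+o(1))\,p .$$
Thus $\Delta\le\P\{Y_\infty\ge0\}<1$, a contradiction. So $u\to0$ and Theorem \ref{switch} applies. Together with $\Delta=0$ it also gives $\P(V)=o(p)$.

\medskip\noindent\emph{Step 4: all $\kappa_i$ are $0$ or $1$.}
By (\ref{hb}) we have $j>\xi/h\ge\xi/\delta$ and $m\le h^{-2}<j^2/\xi^2$, so $m\le m_j$. From (\ref{mono}) and Theorem \ref{switch},
\begin{equation}\label{chain}
\P\{S_m\ge j\}\le\tau_j\le\tau^*\le\P\{X>\xi\}\le\P\{Z\ge j\}.
\end{equation}
Suppose that $\|\kappa\|_\infty\ge2$ along a subsequence. In Case II this contradicts (\ref{chain}), by (\ref{tight}) and Lemma \ref{expand} iii). In Case I we have $\kappa_i\le\delta/h+\|b\|\le(k+1)/k+o(1)$. So $k=1$ and, after renumbering, $\kappa_1=2$. Moreover $\xi/h\to2$, whence $j=2$. The event $\{Z=2,\ \eps_1=1\}$ has probability $(\frac12+o(1))p$ by Corollary \ref{levels}. It is invariant under reversal of all signs except the first. Hence $X\le a_1\le\xi$ on at least half of it, and $\P(V)\ge(\frac14+o(1))p$. This contradicts Step 3.

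So for large $\nu$ the variable $Z$ is a sum of $m$ of the signs, and (\ref{chain}) consists of equalities. Theorem \ref{switch} now gives $\{X>\xi\}=\{Z\ge j\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that all weights are nonnegative. We claim that for some $\delta_0\in(0,1)$ every triple with
$$\delta\le\delta_0,\qquad\xi\ge\delta,\qquad a\in\mathcal A(\delta),\qquad\P\{a\cdot\eps>\xi\}\ge\tau^*(\xi,\delta)$$
is of binomial type. Otherwise there is a sequence of counterexamples with $\delta\to0$. Lemma \ref{app} i) in the Appendix gives $\sigma:=\|a\|\ge1/30$. We have $m_j(\xi/\sigma)\le m_j(\xi)$, and so $\tau^*(\xi/\sigma,\delta/\sigma)\le\tau^*(\xi,\delta)$ by (\ref{mono}). By Proposition \ref{seq}, some triple $(a/\sigma,\xi/\sigma,\delta/\sigma)$ is of binomial type. Then so is $(a,\xi,\delta)$, and the claim is proved.

For a triple as in the claim,
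$$0<\tau^*\le\P\{a\cdot\eps>\xi\}=\P\{S_{|I|}\ge j\}\le\tau_j\le\tau^*.$$
So no $a\in\mathcal A(\delta)$ has $\P\{a\cdot\eps>\xi\}>\tau^*$. If equality holds, then $|I|\ge j\ge2$, and the strict form of (\ref{mono}) forces $|I|=m_j$.

For fixed $\xi$, formula (\ref{tau}) shows that $\tau_j$ exceeds its limit for large $j$. Hence $\tau^*=\tau_j>0$ for some $j>\xi/\delta$. The vector with $m_j$ coordinates equal to $\min(\delta,m_j^{-1/2})$ lies in $\mathcal A(\delta)$. Its coordinates exceed $\xi/j$, so it attains $\tau^*$. This proves a and b. Claim c follows from a and the monotonicity of $Q_k^-$ for $\xi\le1$ in \cite[Theorem 1c]{HZ}.

For d and e fix $\xi$, let $j\to\infty$, and use (\ref{inv}) for $S_m$ with $m=m_j$ and $H=\xi/j$. For $|t|\le T$,
$$L(w)K(w)=e^{w^2/2}\Bigl(1-\frac{w^4+2w^2}{12m}+O(|w|^8/m^2)\Bigr),$$
and the rest of the integral is $O(e^{-T^2/14})$. This yields the classical expansion
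$$\tau_j=\bPhi(x)-\frac{(x^3-x)\varphi(x)}{12m}+O(m^{-2}),\qquad x=\frac{j-1}{\sqrt m}.$$
Write $m_j=j^2/\xi^2-2f_j$ with $f_j\in(0,1]$. Then $x=\xi(1-1/j+\xi^2f_j/j^2)+O(j^{-3})$. By Taylor's formula, with a constant $c_\xi$ depending only on $\xi$,
\begin{equation}\label{order}
\frac{\xi\varphi(\xi)}{\tau_j-\bPhi(\xi)}=j+\xi^2f_j-c_\xi+O(1/j).
\end{equation}
For large $j$ the numbers $Q_{j-1}^-$ are ordered in the same way as the numbers (\ref{order}). If $j'-j\ge\lfloor\xi^2\rfloor+1$, then (\ref{order}) increases from $j$ to $j'$ by at least $\lfloor\xi^2\rfloor+1-\xi^2-O(1/j)$. This proves d.

Finally, $f_j\equiv(j^2/\xi^2-j)/2$ modulo $1$. Let $\xi^2$ be irrational. Every nontrivial integer combination of $f_j$ and $f_{j+d}$ is then, modulo $1$, a nonconstant polynomial in $j$ with irrational leading coefficient. By Weyl's theorem $(f_j,f_{j+d})$ is equidistributed in the unit square. By (\ref{order}), the density in e is the area of $\{(f,f')\in[0,1]^2:f-f'>d/\xi^2\}$, which is $\frac12(1-d/\xi^2)^2$.
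\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For i) take $\delta=\xi/k$ in Theorem \ref{main}c. For $n=m_{k+1}$ we have $n\ge(k+1)^2/\xi^2-2\ge k^2/\xi^2$. So $k\le\xi\sqrt n<k+1$, and the uniform unit vector is admissible and gives equality.

For ii), note that $\tau_j\le\sup_n\P\{S_n>\xi\sqrt n\}$. Thus Theorem \ref{main}a gives
$$\P\{a\cdot\eps>\xi\}\le\sup_n\P\{S_n>\xi\sqrt n\}$$
for $\xi\ge\delta_0$. For $0<\xi<\delta_0$ this is trivial, the right side being $1/2$. Now let $\xi\uparrow x$. The limit may be interchanged with the supremum, since the distribution functions of $S_n/\sqrt n$ converge uniformly to a continuous function.
\end{proof}

\section{Examples}
In each example we minimize $\P\{|a\cdot\eps|\le\xi\}$ over $\mathcal A(\xi/k)$.

\medskip\noindent
For $\xi=1$ we have $m_j=j^2-2$. So for $k\ge1/\delta_0$ the bound $1/2$ of \cite{KK} improves, on $\mathcal A(1/k)$, to the sharp bound
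$$\P\{|S_{k^2+2k-1}|\le k\}=1-2\bPhi(1)-\frac{2\varphi(1)}k+O(k^{-2}).$$

\medskip\noindent
For $\xi=\sqrt2$ we have $f_j=1$ for even $j$ and $f_j=3/4$ for odd $j$. The increments of $j+2f_j$ are $1/2$ and $3/2$. By (\ref{order}) the minimum is $Q_k^-$ for all large $k$. Thus the failure of monotonicity observed in \cite{HZ} for this $\xi$ occurs only finitely often.

\medskip\noindent
For $\xi=2$ and $j=4s,\,4s+1,\,4s+2,\,4s+3$ the values of $j+4f_j$ are
$$4s+4,\qquad4s+\tfrac72,\qquad4s+4,\qquad4s+\tfrac{11}2 .$$
Hence for large $k$ the minimum is $Q_{k+1}^-<Q_k^-$ if $k\equiv3$ modulo $4$, and it is $Q_k^-$ otherwise.

\medskip\noindent
For $\xi\le\delta_0$ the theorem applies to every $k\ge1$, so all the bounds $Q_1^-<Q_2^-<\cdots$ of \cite{HZ} extend to unequal weights. For fixed $k$ and $\xi\to0$, formula (\ref{tau}) gives $Q_k^-\sim\frac k{k+1}\sqrt{2/\pi}\,\xi$. This is the fraction $k/(k+1)$ of the normal probability.

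\section*{Appendix}
Two rough estimates were used in Section 3. The second is proved by the combination of exponential tilting and the Berry--Esseen inequality found in \cite{P12}.

\begin{lem}\label{app}
Let $\xi>0$, $a_i\ge0$ and $\P\{a\cdot\eps>\xi\}\ge\bPhi(\xi)$.
\begin{itemize}
\item[i)] If $\|a\|_\infty\le\xi$, then $\|a\|\ge1/30$.
\item[ii)] If $\|a\|=1$, then $\rho(a)\xi^6$ is bounded by an absolute constant.
\end{itemize}
\end{lem}
\begin{proof}
Put $X=a\cdot\eps$.

i) Suppose $0<\sigma=\|a\|<1/30$. Hoeffding's inequality gives $\P\{X>\xi\}\le e^{-\xi^2/(2\sigma^2)}$. For $\xi\ge1$ this is less than $\varphi(\xi)/(2\xi)\le\bPhi(\xi)$. For $2\sigma\le\xi<1$ it is at most $e^{-2}<\bPhi(1)$. So $\xi<2\sigma$.

Let $\chi(x)=\max(-\xi,\min(x,\xi))$ and $X_i=X-a_i\eps_i$. The difference $\chi(X_i+a_i)-\chi(X_i-a_i)$ is at most $2a_i$. Since $a_i\le\xi$, it vanishes unless one of the points $X_i\pm a_i$ lies in $[-\xi,\xi]$. Therefore
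$$\E X\chi(X)=\sum_i\frac{a_i}2\,\E[\chi(X_i+a_i)-\chi(X_i-a_i)]\le2\sigma^2\,\P\{|X|\le\xi\}.$$
On the other hand $x\chi(x)\ge\xi|x|-\xi^2/4$. Also $\E|X|\ge\sigma/\sqrt3$, by H\"older's inequality and $\E X^4\le3\sigma^4$. Hence
$$\P\{|X|\le\xi\}\ge\frac\xi{2\sigma}\Bigl(\frac1{\sqrt3}-\frac12\Bigr)>\frac\xi{30\sigma}>\xi>1-2\bPhi(\xi),$$
contrary to the hypothesis.

ii) As $\rho(a)\le1$, we may assume that $\xi$ is large. All implied constants below are absolute. Put $x_i=\xi a_i$ and
$$\Gamma=\sum_i\bigl(x_i^2/2-\log\cosh x_i\bigr)\asymp\sum_i\min(x_i^2,x_i^4).$$
Let $\E^*$ denote expectation under the measure with density proportional to $e^{\xi X}$. Then
\begin{equation}\label{ess}
\frac{\varphi(\xi)}\xi(1-\xi^{-2})\le\bPhi(\xi)\le\P\{X>\xi\}=e^{-\xi^2/2-\Gamma}\,\E^*[e^{-\xi(X-\xi)};X>\xi].
\end{equation}
The last expectation is at most $1$, so $\Gamma=O(\log\xi)$. Under the tilted measure $X$ has variance
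$$v=1-\xi^{-2}\sum x_i^2\tanh^2x_i=1-O(\Gamma/\xi^2).$$
The third absolute central moments of its summands add up to at most
$$2\sum a_i^3\cosh^{-2}x_i\le2\xi^{-2}\Bigl(\sum x_i^4\cosh^{-4}x_i\Bigr)^{1/2}=O(\sqrt\Gamma/\xi^2).$$
The function $e^{-\xi(x-\xi)}\mathbf 1_{\{x>\xi\}}$ has integral $1/\xi$ and total variation $2$. By the Berry--Esseen inequality, the expectation in (\ref{ess}) is thus at most $1/(\xi\sqrt{2\pi v})+O(\sqrt\Gamma/\xi^2)$. So (\ref{ess}) gives
$$(1+\Gamma)(1-\xi^{-2})\le1+O(\Gamma/\xi^2+\sqrt\Gamma/\xi),$$
and therefore $\Gamma=O(\xi^{-2})$. In particular all $x_i\le1$, and $\xi^4\rho(a)=\sum x_i^4=O(\Gamma)=O(\xi^{-2})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BD} V. Bentkus and D. Dzindzalieta, A tight Gaussian bound for weighted sums of Rademacher random variables, \emph{Bernoulli} 21 (2015), 1231--1237.
\bibitem{DJS} D. Dzindzalieta, T. Ju\v skevi\v cius and M. \v Sileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, arXiv:1111.6332.
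\bibitem{E} C.-G. Esseen, Fourier analysis of distribution functions, \emph{Acta Math.} 77 (1945), 1--125.
\bibitem{H} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977), 197--211.
\bibitem{HC} H. He and G. Cheng, The Berry--Esseen constant conjecture is eventually true, arXiv:2609.06358.
\bibitem{HZ} H. Hendriks and M.C.A. van Zuijlen, Sharp upper bounds for the deviations from the mean of the sum of independent Rademacher random variables, arXiv:1210.1059.
\bibitem{KK} N. Keller and O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, \emph{Adv. Math.} 407 (2022), 108558.
\bibitem{P12} I. Pinelis, An asymptotically Gaussian bound on the Rademacher tails, \emph{Electron. J. Probab.} 17 (2012), no. 35, 1--22.
\bibitem{P15} I. Pinelis, On the supremum of the tails of normalized sums of independent Rademacher random variables, \emph{Statist. Probab. Lett.} 99 (2015), 131--134.
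\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, \emph{Adv. Math.} 218 (2008), 600--633.
\bibitem{Z} M.C.A. van Zuijlen, On a conjecture concerning the sum of independent Rademacher random variables, arXiv:1112.4988.
\end{thebibliography}

\end{document}
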